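\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A stochastic production planning problem with heterogeneous goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Canepa, Covei and Pirvu \cite{CCP} solved in closed form a production planning problem for $N$ identical goods with independent noises, stopped when the inventory leaves a ball of radius $R$. We allow arbitrary positive definite matrices for the production cost, the holding cost and the noise covariance, and we replace the ball by $RD$, where $D$ is a bounded convex neighbourhood of the origin. In general the HJB equation is then not radial, and the logarithmic substitution does not linearize it. We give closed form solutions extending the one in \cite{CCP}. Under a hypothesis on the cheapest exit points (nondegeneracy, together with symmetry or one-sidedness), we prove that the optimal production rate converges to the corresponding feedback as $R\to\infty$, locally at a rate $R^{-\gamma}$ with explicit $\gamma>0$. The hypothesis holds for every norm ball $D$, every covariance, every production cost and almost every holding cost. It also holds in the model of \cite{CCP}, where the error is zero. For a class of nonsymmetric thresholds our exponent is the best possible. Finally, the model of \cite{CCP} is, up to a linear change of variables and of the time scale, the only one in this family whose optimal feedback does not depend on $R$.
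\end{abstract}

\section{Introduction}

Production planning with a random inventory and a quadratic loss is a classical control problem. The model of \cite{BS} has one good and Brownian noise, and that of \cite{FSS} has a Markov chain demand. Several goods were considered in \cite{C19} and \cite{CCP}. In \cite{CCP} the running cost is $|p|^2+|y|^2$, the noises are independent with a common volatility $\sigma$, and production stops when $|y|=R$. The main theorem there gives the positive radial solution of $\Delta u=\sigma^{-4}|x|^2u$ as a power series, shows that it is unique, increasing and convex, and bounds it from above. The optimal feedback follows in closed form and does not depend on $R$.

Later work treats other radial holding costs \cite{C25a,C26}, regime switching \cite{CCP2,C25c}, and existence and verification on convex domains \cite{C25b}. The explicit formulas in these papers are radial, and the noises are independent with equal volatilities; correlated noises are proposed as a further problem in \cite[Section 7.2]{C25c}. There are two obstacles. Without radial symmetry the HJB equation does not reduce to an ordinary differential equation. Moreover, the logarithmic substitution linearizes it only if the covariance is proportional to the inverse of the production cost matrix, which is Whittle's condition \cite{W}.

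In this paper we assume neither radial symmetry nor Whittle's condition. Theorem \ref{closed} extends the series of \cite{CCP}, with its uniqueness, convexity and bounds, to arbitrary positive definite data. That step is elementary, but the resulting function does not in general satisfy the boundary condition. Our main result, Theorem \ref{main}, shows that its feedback $\bar p$ nevertheless describes the optimal feedback $p_R$. Under hypothesis (H) of Section \ref{oc}, and for $N\ge2$,
\[
|p_R(x)-\bar p(x)|\le C(1+|x|)^{3+\gamma}R^{-\gamma}\qquad\text{for all }R\ge1,\ x\in RD .
\]
Here $\gamma>0$ is explicit, and it is optimal for a class of nonsymmetric sets $D$. Hypothesis (H) holds for almost all data, in the sense of Lemma \ref{generic}. It also holds in the model of \cite{CCP}, where $p_R=\bar p$. Theorem \ref{rigid} shows that no other model in our family has a feedback independent of $R$, so some error term is necessary. The limit feedback typically pushes a single basket of goods towards the threshold and pulls all the others back to their targets, whereas in \cite{CCP} all goods are pushed outwards.

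Several ingredients come from elsewhere. In the linear case, separated solutions and integrals such as (\ref{H}) are familiar from the theory of Martin boundaries \cite{COR,Mu}. Bounds such as (\ref{two}) go back to Amos \cite{Am} for Bessel functions, and comparison with the equilibrium of a Riccati equation is used in \cite{CCP,C26}. Logarithmic exit times from a hyperbolic equilibrium were studied by Kifer \cite{K} for uncontrolled diffusions. Our martingales are combinations of the state and the adjoint process of the stochastic maximum principle \cite{YZ}. To our knowledge, the convergence theorem, its rate and the characterization of the model of \cite{CCP} are new.

Section \ref{sec2} sets up the model. Section \ref{sec3} contains the results, and Section \ref{sec4} applies them to the Schr\"odinger equation. Theorems \ref{closed} and \ref{main} are proved in the appendix.

\section{The model}\label{sec2}

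A factory makes $N$ goods. As in \cite{CCP}, the production rate $p(t)\in\mathbb R^N$ and the inventory $y(t)\in\mathbb R^N$ are deviations from target levels, net of demand, so they may have either sign. Let $w$ be an $N$-dimensional Brownian motion. The inventory follows
\begin{equation}\label{sde}
dy(t)=p(t)\,dt+\Sigma\,dw(t),\qquad y(0)=x,
\end{equation}
where $A=\Sigma\Sigma^T$ is positive definite and $p$ is progressively measurable and locally square integrable. Let $D$ be a bounded open convex set containing $0$, and put $D_R=RD$. Production stops at
\[
\tau=\inf\{t\ge0:\ y(t)\notin D_R\}.
\]
No smoothness of $\partial D$ is needed. For instance, a box gives each good its own limits on surplus and backlog.

\subsection{The Objective}

Given symmetric positive definite matrices $P$ and $Q$, we minimize
\[
J(p)=E\int_0^\tau\big(p\cdot Pp+y\cdot Qy\big)\,dt .
\]
The model of \cite{CCP} has $P=Q=I$, $A=\sigma^2I$ and $D$ equal to the unit ball.

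Choose an orthogonal matrix $O$ such that $OP^{-1/2}QP^{-1/2}O^T$ is diagonal, and apply $OP^{1/2}$ to $y$, $p$, $\Sigma$ and $D$. The new coordinates are baskets of goods, and in them
\begin{equation}\label{normal}
P=I,\qquad Q=\Lambda^2,\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_N),\quad\lambda_i>0 .
\end{equation}
We use these coordinates unless we say otherwise, and we do not order the $\lambda_i$. Put
\[
\beta=\tr(A\Lambda),\qquad \kappa=\min_{x\in\partial D}x\cdot\Lambda x,\qquad
\Gamma=\{\xi\in\partial D:\ \xi\cdot\Lambda\xi=\kappa\}.
\]
We call the points of $\Gamma$ the cheapest exit points. Positive constants $C,c$ may change from line to line. They never depend on $R$ or $x$.

\section{The Methodology}\label{sec3}

The HJB equation of the problem is
\begin{equation}\label{hjb}
\tfrac12\tr(A\nabla^2z)-\tfrac14|\nabla z|^2+|\Lambda x|^2=0,
\end{equation}
and the feedback associated with a solution $z$ is $p=-\frac12\nabla z$. Set
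\[
q=p+\Lambda x,\qquad L=\tfrac12\tr(A\nabla^2)+p\cdot\nabla .
\]
The matrix $\nabla q$ is symmetric, and (\ref{hjb}) can be written as
\begin{equation}\label{qeq}
\tr(A\nabla q)-2\Lambda x\cdot q+|q|^2=\beta .
\end{equation}
Differentiating (\ref{hjb}) gives $Lp_i=\lambda_i^2x_i$. Since $Lx_i=p_i$, we obtain
\begin{equation}\label{adj}
Lq_i=\lambda_iq_i,\qquad i=1,\dots,N .
\end{equation}
Hence $e^{-\lambda_it}q_i(y(t))$ is a local martingale along the optimal inventory. We shall show that the optimal exit takes so long that all but a few of the $q_i$ are small. Then (\ref{qeq}) is a perturbed ordinary differential equation.

\subsection{The Equation of the Value Function}

Fix $m\in\{1,\dots,N\}$ and write $x=(x^\parallel,x^\perp)\in\mathbb R^m\times\mathbb R^{N-m}$. Suppose that $\lambda_1=\dots=\lambda_m=\lambda$ and that the leading $m\times m$ block of $A$ is $\sigma^2I$, with $\sigma>0$. For $m=1$ this is no restriction. Put
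\[
\beta_0=\sum_{i>m}\lambda_iA_{ii}=\beta-m\lambda\sigma^2,\qquad \nu=\frac{\beta}{2\lambda\sigma^2},\qquad V(r)=\lambda^2r^2+\beta_0 .
\]
For a positive $u\in C^2(\mathbb R^m)$, substitution shows that
\begin{equation}\label{ansatz}
\bar z(x)=\sum_{i>m}\lambda_ix_i^2-2\sigma^2\ln u(x^\parallel)
\end{equation}
solves (\ref{hjb}) if and only if
\begin{equation}\label{ueq}
\Delta u=\sigma^{-4}V(r)\,u,\qquad r=|x^\parallel| .
\end{equation}
In terms of $h=e^{\lambda r^2/(2\sigma^2)}u$ this reads
\begin{equation}\label{heq}
\tfrac{\sigma^2}{2}\Delta h-\lambda x^\parallel\cdot\nabla h=\lambda\nu h .
\end{equation}

\begin{theorem}\label{closed}
In this setting, for each $\alpha>0$ there is exactly one positive radial $u_\alpha\in C^2(\mathbb R^m)$ with $u_\alpha(0)=\alpha$ for which (\ref{ansatz}) solves (\ref{hjb}). It is
\begin{equation}\label{series}
u_\alpha(r)=\alpha e^{-\frac{\lambda r^2}{2\sigma^2}}\bigg(1+\sum_{j=1}^\infty
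\frac{\nu(\nu+2)\cdots(\nu+2j-2)}{j!\,m(m+2)\cdots(m+2j-2)}\Big(\frac{\lambda r^2}{\sigma^2}\Big)^j\bigg).
\end{equation}
It is increasing in $r$, and both $\ln u_\alpha$ and $u_\alpha$ are convex. For $r>0$ the function $G=\sigma^2u_\alpha'/u_\alpha$ satisfies
\begin{gather}
G_{m+2}(r)<G(r)<G_{m-1}(r),\qquad G_n(r):=\sqrt{V(r)+\frac{n^2\sigma^4}{4r^2}}-\frac{n\sigma^2}{2r},\label{two}\\
G(r)\le\frac{\beta_0r}{m\sigma^2}+\frac{\lambda^2r^3}{(m+2)\sigma^2}.\label{small}
\end{gather}
\end{theorem}

The proof is in Section \ref{app1}.

\begin{remark}
For $m=N$ and $\lambda=1$, (\ref{ueq}) is the equation of \cite{CCP}, so $u_\alpha$ is the function of \cite[Theorem 3.1]{CCP}. Both upper bounds in that theorem follow from (\ref{small}) by integration. They allow $\ln u_\alpha$ to grow like $r^4$, while (\ref{two}) gives $\ln u_\alpha=\lambda r^2/(2\sigma^2)+O(\ln r)$ as $r\to\infty$. In that special case the slightly better upper bound $G_N$ appears in \cite[Section 3.3]{CCP}.
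\end{remark}

A nonsymmetric threshold requires a second solution.

\begin{lemma}\label{onesided}
Let $m=1$ and
\begin{equation}\label{H}
H(t)=\int_0^\infty s^{\nu-1}e^{-s^2+2\sqrt\lambda\,st/\sigma}\,ds,\qquad u_+(t)=e^{-\frac{\lambda t^2}{2\sigma^2}}H(t).
\end{equation}
Then $u_+$ solves (\ref{ueq}) on $\mathbb R$. The function $G_+=\sigma^2u_+'/u_+$ satisfies $G_+(t)+\lambda t>0$ and $G_+(t)^2\le\lambda^2t^2+\beta$.
\end{lemma}

\begin{proof}
An integration by parts in $s$ shows that $H$ solves (\ref{heq}). Therefore $g=G_++\lambda t=\sigma^2H'/H>0$ solves $\sigma^2g'-2\lambda tg+g^2=\beta$. The Cauchy--Schwarz inequality gives $(H')^2\le HH''$, that is, $g'\ge0$. Thus $(g-\lambda t)^2\le\lambda^2t^2+\beta$.
\end{proof}

\subsection{Verification}

\begin{lemma}\label{verif}
For every $R>0$, equation (\ref{hjb}) has a unique solution $z_R\in C^\infty(D_R)\cap C(\overline{D_R})$ vanishing on $\partial D_R$. It satisfies $z_R\ge0$ and $|\nabla z_R|\le CR$, and it is the value function. The feedback $p_R=-\frac12\nabla z_R$ is optimal, and its exit time is almost surely finite.
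\end{lemma}

\begin{proof}
The difference of a classical subsolution and a classical supersolution satisfies a linear elliptic inequality with locally bounded drift and no zeroth order term. The strong maximum principle gives comparison, and hence uniqueness.

For existence we use the theorem of Amann and Crandall \cite{AC}. On a smooth bounded domain, a semilinear uniformly elliptic Dirichlet problem, whose nonlinearity is smooth and grows at most quadratically in the gradient, has a solution in $W^{2,s}$, $s>N$, between any ordered subsolution and supersolution. Exhaust $D_R$ by smooth convex domains $U_n$, and let $\mu=2\sup_{D_R}|\Lambda x|$. The function $0$ is a subsolution. Every affine function of slope $\mu$ which is nonnegative on $U_n$ is a supersolution. So there is a solution $z^n\in C^1(\overline{U_n})\cap C^\infty(U_n)$ vanishing on $\partial U_n$. Comparison with the affine functions which vanish on supporting hyperplanes gives
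\[
0\le z^n\le \mu\dist(\cdot,\partial U_n).
\]
Thus $|\nabla z^n|\le\mu$ on $\partial U_n$, and the maximum principle for (\ref{adj}) gives $|\nabla z^n|\le CR$ in $U_n$. By interior estimates, a subsequence converges to the required $z_R$.

Let $\rho\le\tau$ be a bounded stopping time and $p$ a control with $E\int_0^\rho|p|^2dt<\infty$. It\^o's formula, localized inside $D_R$, yields
\begin{equation}\label{ito}
z_R(x)+E\int_0^\rho|p-p_R(y)|^2dt=E\Big[\int_0^\rho\big(|p|^2+|\Lambda y|^2\big)dt+z_R(y(\rho))\Big].
\end{equation}
The feedback $p_R$ is bounded and locally Lipschitz, so it defines an inventory process up to $\tau$. By (\ref{ito}) its cost is finite. For any control of finite cost, It\^o's formula for $y\cdot\Lambda y$ gives $\beta E(\tau\wedge t)\le CR^2+J(p)$, so $\tau<\infty$ almost surely. Taking $\rho=\tau\wedge t$ and $t\to\infty$ in (\ref{ito}), we get $J(p)=z_R(x)+E\int_0^\tau|p-p_R(y)|^2dt$.
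\end{proof}

\subsection{Optimal Control}\label{oc}

We say that \textbf{(H)} holds if, for some $m$ and some choice of the coordinates (\ref{normal}), we have $\lambda_1=\dots=\lambda_m=\lambda$ and the following three conditions are met.
\begin{itemize}
\item[(H1)] $x\cdot\Lambda x\ge\kappa+c\dist(x,\Gamma)^2$ for all $x\in\partial D$.
\item[(H2)] Every $\xi\in\Gamma$ has $\xi^\parallel\ne0$, and has $\xi_i=0$ whenever $i>m$ and $\lambda_i\le\lambda$.
\item[(H3)] One of the following holds:
\begin{itemize}
\item[(a)] $m=1$ and $D=-D$;
\item[(b)] $m\ge2$, and $D$ and $A$ are invariant under all orthogonal transformations of the variable $x^\parallel$;
\item[(c)] $m=1$ and $\xi_1>0$ for all $\xi\in\Gamma$.
\end{itemize}
\end{itemize}
Cases (a) and (c) place no condition on $A$. The next lemma is stated in the original coordinates.

\begin{lemma}\label{generic}
Hypothesis (H) holds in each of the following situations.
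\begin{itemize}
\item[(i)] $D=-D$, the matrices $A$ and $P$ are arbitrary, and $Q$ lies outside a Lebesgue null set depending on $D$ and $P$.
\item[(ii)] $A,P,Q$ are arbitrary and $D=D_0-a$, where $D_0$ is any bounded open convex set and $a\in D_0$ lies outside a null set. Here (c) holds and $\Gamma$ is a single point.
\item[(iii)] $D$ is the unit ball, $P=\diag(c_i)$, $Q=\diag(h_i)$, and exactly $m$ goods minimize $c_ih_i$. If $m\ge2$, we also require that these goods have the same $c_i$, $h_i$ and volatility, and that each of their noises is independent of all the other noises.
\end{itemize}
The model of \cite{CCP} is situation (iii) with $m=N$.
\end{lemma}

\begin{proof}
In the original coordinates the form $x\cdot\Lambda x$ is $y\cdot Ky$, where $K$ is the positive definite solution of $KP^{-1}K=Q$. In (iii) it equals $\sum\sqrt{c_ih_i}\,y_i^2$. So $\Gamma$ is the unit sphere in the coordinates of the $m$ minimizing goods, and (H1)--(H3) follow.

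For (i) and (ii), let $S$ be compact, let $f$ and $F$ be continuous on $S$, and consider the concave function $\varphi(b)=\min_{y\in S}(f(y)+b\cdot F(y))$. By Alexandrov's theorem \cite[Section 6.4]{EG}, a concave function has a second order expansion at almost every point $b$. At such a point, for $y\in S$ and small $\eta$,
\[
f(y)+(b+\eta)\cdot F(y)\ge\varphi(b)+\eta\cdot\nabla\varphi(b)-C|\eta|^2 .
\]
Take $\eta=-t(F(y)-\nabla\varphi(b))$ with $t>0$ small and fixed. This gives
\[
f(y)+b\cdot F(y)-\varphi(b)\ge c|F(y)-\nabla\varphi(b)|^2 ,
\]
and in particular $\nabla\varphi(b)=F(\xi)$ for any minimizer $\xi$.

For (i) take $S=\partial D$, $f=0$, $b=K$ and $F(y)=yy^T$. In the Frobenius norm $|yy^T-\xi\xi^T|^2\ge\frac12|y-\xi|^2|y+\xi|^2$, so $\Gamma=\{\pm\xi\}$ and (H1) holds. The smooth map $K\mapsto KP^{-1}K$ sends the exceptional set to a null set. For (ii) take $S=\partial D_0$, $f(y)=y\cdot Ky$, $b=a$ and $F(y)=-2Ky$. Then $\Gamma$ is a single point and (H1) holds.

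In both cases pass to (\ref{normal}) and fix $\xi\in\Gamma$. Let $\lambda$ be the least eigenvalue of $\Lambda$ whose eigenspace is not orthogonal to $\xi$. Take as $e_1$ the normalized projection of $\xi$ on this eigenspace, and complete it to an orthonormal eigenbasis. Then (H2) and (H3) hold with $m=1$.
\end{proof}

Under (H), let $\bar p=-\frac12\nabla\bar z$, where $\bar z$ is given by (\ref{ansatz}) with $u=u_\alpha$ in cases (a), (b) and $u=u_+$ in case (c). Explicitly,
\begin{equation}\label{pbar}
\bar p_i(x)=-\lambda_ix_i\quad(i>m),\qquad
\bar p^{\,\parallel}(x)=\begin{cases}G(|x^\parallel|)\,x^\parallel/|x^\parallel|&\text{in cases (a), (b)},\\ G_+(x_1)&\text{in case (c)}.\end{cases}
\end{equation}
Call an index $i>m$ \emph{active} if $\xi_i\ne0$ for some $\xi\in\Gamma$. By (H2), an active index has $\lambda_i>\lambda$. Hence there are numbers $\gamma>0$ such that
\begin{equation}\label{gamma}
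\gamma\le\frac{\lambda_i}{\lambda}-1\ \text{ for active }i>m,\qquad
\gamma<\frac{\lambda_i}{\lambda}\ \text{ for all other }i>m .
\end{equation}
The following is our main result.

\begin{theorem}\label{main}
Assume (H).
\begin{enumerate}
\item If $m=N$ and (a) or (b) holds, then $p_R=\bar p$ in $D_R$ for every $R>0$.
\item If $m<N$ and $\gamma>0$ satisfies (\ref{gamma}), there is $C=C(\Lambda,A,D,\gamma)$ such that, for all $R\ge1$ and $x\in D_R$,
\begin{align}
|p_R(x)-\bar p(x)|&\le C(1+|x|)^{3+\gamma}R^{-\gamma},\label{est1}\\
|p_{R,i}(x)+\lambda_ix_i|&\le C(1+|x|)^{1+\gamma}R^{-\gamma}\qquad(i>m).\label{est2}
\end{align}
\item If (c) holds, $\Gamma=\{\xi\}$ and $i$ is active, then for every $x\in\mathbb R^N$
\[
\liminf_{R\to\infty}R^{\lambda_i/\lambda-1}\,|p_{R,i}(x)-\bar p_i(x)|>0 .
\]
If moreover no coordinate of $\xi$ vanishes, then at every $x$ the error in (\ref{est1}) has the exact order $R^{-\gamma}$, with $\gamma=\min_{i>1}\lambda_i/\lambda-1$.
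\end{enumerate}
\end{theorem}

The proof is in Section \ref{app2}. Integrating (\ref{est1}) along a segment, we also obtain the value function up to its value at the origin:
\begin{equation}\label{value}
z_R(x)-z_R(0)=\bar z(x)-\bar z(0)+O\big((1+|x|)^{4+\gamma}R^{-\gamma}\big).
\end{equation}

\subsection{Asymptotic Analysis}

Hypothesis (H) is not used in this subsection. Put
\[
\zeta(x)=z_R(x)+x\cdot\Lambda x-\kappa R^2 .
\]
Adding It\^o's formula for $y\cdot\Lambda y$ to (\ref{ito}) gives, for the same $\rho$ and $p$,
\begin{equation}\label{zeta}
\zeta(x)\le E\Big[\int_0^\rho\big(|p-\Lambda y|^2-\beta\big)dt+\zeta(y(\rho))\Big],
\end{equation}
with equality for the optimal control. After rescaling, the next lemma is a vanishing viscosity estimate of order $\varepsilon|\ln\varepsilon|$ near the origin, with $\varepsilon=R^{-2}$. See \cite{CD} for this order in time dependent problems.

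\begin{lemma}\label{growth}
For $R\ge e$ and $x\in\overline{D_R}$ we have $-C\ln R\le\zeta(x)\le C(|x|^2+\ln R)$. In particular, $z_R(0)=\kappa R^2+O(\ln R)$.
\end{lemma}

\begin{proof}
Let $s=x\cdot\Lambda x$, $\psi=b\ln(1+s/b)$ and $\phi=b/(b+s)$, where $b=\max(4\|A\|,2\beta/\lambda_{\min})$. For $z=\psi-s$, the left side of (\ref{hjb}) equals
\[
-\beta+\phi\Big(\beta-\frac{2\Lambda x\cdot A\Lambda x}{b+s}+(2-\phi)|\Lambda x|^2\Big)
\ge-\beta+\phi\Big(\beta+\frac{\lambda_{\min}s}{2}\Big)\ge0 .
\]
So $\kappa R^2-s+\psi-\sup_{D_R}\psi$ is a subsolution, and it is nonpositive on $\partial D_R$. Comparison gives the lower bound.

For the upper bound fix $\xi\in\Gamma$. The convex set $D$ contains the ellipsoid $\{x\cdot\Lambda x<\kappa\}$, which touches $\partial D$ at $\xi$. Therefore
\begin{equation}\label{half}
\Lambda\xi\cdot(y-R\xi)\le0\qquad\text{for }y\in\overline{D_R}.
\end{equation}
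Let $T=\ln R/\lambda_{\min}$, and let $Y$ solve $dY=-\Lambda Y\,dt+\Sigma\,dw$ with $Y(0)=x-Re^{-\Lambda T}\xi$. Then
\[
y(t)=Re^{\Lambda(t-T)}\xi+Y(t)
\]
solves (\ref{sde}) for the control $p=\Lambda y-2\Lambda Y$. With $\rho=\tau\wedge(T+1)$, It\^o's formula gives
\[
E|Y(\rho)|^2+2E\int_0^\rho Y\cdot\Lambda Y\,dt\le|Y(0)|^2+(T+1)\tr A\le C(|x|^2+\ln R).
\]
By (\ref{zeta}) it remains to show that $\zeta(y(\rho))\le C|Y(\rho)|^2$.

Let $t=\rho-T\le1$. If $t\ge0$, then (\ref{half}) and $\Lambda\xi\cdot e^{\Lambda t}\xi\ge\kappa(1+\lambda_{\min}t)$ give $Rt\le C|Y(\rho)|$. If $t<0$, then $\rho=\tau$, so $y(\rho)\cdot\Lambda y(\rho)\ge\kappa R^2$. The triangle inequality for the norm $\sqrt{y\cdot\Lambda y}$ then gives $R(1-e^{\lambda_{\min}t})\le C|Y(\rho)|$. In both cases $\eta=y(\rho)-R\xi$ satisfies $|\eta|\le C|Y(\rho)|$. If $\rho=\tau$, then by (\ref{half})
\[
\zeta(y(\rho))=2R\Lambda\xi\cdot\eta+\eta\cdot\Lambda\eta\le C|Y(\rho)|^2 .
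\]
If $\rho<\tau$, then $t=1$, so $R\le C|Y(\rho)|$, and we use $\zeta\le CR^2$.
\end{proof}

We can now show that the exact form of the result in \cite{CCP} characterizes its model.

\begin{theorem}\label{rigid}
We have $p_R=p_{R'}$ in $D_R$ for all $0<R<R'$ if and only if, in the coordinates (\ref{normal}), $\Lambda$ and $A$ are multiples of the identity and $D$ is a ball centred at the origin.
\end{theorem}

\begin{proof}
If the data have this form, the radial solution of Theorem \ref{closed} with $m=N$ is constant on every $\partial D_R$. By uniqueness it differs from $z_R$ by a constant.

Conversely, suppose that $p_R$ does not depend on $R$. Then $Z=z_R(0)-z_R$ defines a smooth function on $\mathbb R^N$ with
\begin{equation}\label{Z}
\tfrac12\tr(A\nabla^2Z)+\tfrac14|\nabla Z|^2=|\Lambda x|^2 .
\end{equation}
Moreover $Z=f(\varrho)\ge0$, where $f(R)=z_R(0)$, $f(0)=0$, and $\varrho$ is the Minkowski gauge of $D$. Expanding along rays, we see that the homogeneous Taylor polynomial $Z_j$ of degree $j$ at $0$ is a multiple of $\varrho^j$. Since $Z\ge0=Z(0)$ and $\tr(A\nabla^2Z(0))=0$, we have $Z_j=0$ for $j\le3$. The terms of degrees $2$ and $6$ in (\ref{Z}) are then
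\begin{equation}\label{taylor}
\tfrac12\tr(A\nabla^2Z_4)=|\Lambda x|^2,\qquad \tfrac12\tr(A\nabla^2Z_8)=-\tfrac14|\nabla Z_4|^2 .
\end{equation}
With $\Phi=\kappa\varrho^2$ we thus have $Z_4=a\Phi^2$ and $Z_8=b\Phi^4$, where $a,b\ne0$. In particular $\Phi$ is smooth away from $0$.

By Lemma \ref{growth}, $R^{-2}Z(Rx)\to\Phi(x)$ locally uniformly. These functions solve (\ref{Z}) with $A$ replaced by $R^{-2}A$. A locally uniform vanishing viscosity limit satisfies the first order equation wherever it is differentiable \cite{CL}, so $|\nabla\Phi|^2=4|\Lambda x|^2$ for $x\neq0$. Hence a trajectory of $\dot x=-\frac12\nabla\Phi(x)$ starting away from $0$ never reaches $0$, and it solves $\ddot x=\Lambda^2x$. It is bounded for $t\ge0$ because $\Phi$ decreases along it, so $x(t)=e^{-\Lambda t}x(0)$. It follows that $\nabla\Phi=2\Lambda x$ and $\Phi=x\cdot\Lambda x$. Now (\ref{taylor}) becomes
\[
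a(2\beta\Lambda+4\Lambda A\Lambda)=\Lambda^2,\qquad b(4\beta\Lambda+24\Lambda A\Lambda)=-4a^2\Lambda^2 .
\]
Eliminating $\Lambda A\Lambda$ gives $8\beta\Lambda=(6/a+4a^2/b)\Lambda^2$. So $\Lambda$ is a multiple of $I$. The first identity shows that $A$ is one too, and $D=\{\Phi<\kappa\}$ is a ball.
\end{proof}

\subsection{Examples}

In the first two examples $N=2$, $P=I$, $A=\sigma^2I$ and $D$ is the unit disc.
\begin{itemize}
\item[1)] Let $Q=\diag(1,1+\delta)$. For $\delta=0$ the optimal $p_2$ has the sign of $x_2$. For every $\delta>0$ it converges to $-\sqrt{1+\delta}\,x_2$ as $R\to\infty$. Thus, for large thresholds, an arbitrarily small difference in holding costs reverses the policy for the second good.
\item[2)] Let $Q=\diag(1,25)$. Then $\nu=3$, and (\ref{series}) sums to $\alpha e^{r^2/(2\sigma^2)}(1+2r^2/\sigma^2)$. For every $\gamma<5$, locally uniformly in $x$,
\[
p_R(x)=\Big(x_1+\frac{4\sigma^2x_1}{\sigma^2+2x_1^2},\ -5x_2\Big)+O(R^{-\gamma}).
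\]
\item[3)] Let $N\ge2$, let $\lambda_1<\lambda_i$ for all $i>1$, and let $A$ be arbitrary. Take $\xi=(1,\dots,1)$, and let $D$ be the intersection of $\{\Lambda\xi\cdot(x-\xi)<0\}$ with a large ball centred at $0$. Then (H) holds in case (c) with $\Gamma=\{\xi\}$, so the rate in Theorem \ref{main} is exact.
\end{itemize}

\section{Other Applications}\label{sec4}

If $A=\sigma^2I$, then $U_R=e^{-z_R/(2\sigma^2)}$ solves the Dirichlet problem for the anisotropic harmonic oscillator,
\[
\Delta U_R=\sigma^{-4}|\Lambda x|^2U_R\ \text{ in }D_R,\qquad U_R=1\ \text{ on }\partial D_R .
\]
Suppose that (H) holds with $m<N$, and let $u$ be the function used in (\ref{pbar}). By (\ref{value}), locally uniformly in $x$,
\[
\frac{U_R(x)}{U_R(0)}=\frac{u(x^\parallel)}{u(0)}\exp\Big(-\frac1{2\sigma^2}\sum_{i>m}\lambda_ix_i^2\Big)\big(1+O(R^{-\gamma})\big).
\]
In particular $U_R$ is not convex for large $R$.

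This applies to the equation of \cite{CCP}, where $\Lambda=I$, on any noncircular ellipse centred at $0$. Convexity on general $C^2$ convex domains is asserted in \cite[Theorem 2.1]{C25b}, for a class of holding costs which includes $(|x|^2-\delta)_+$ for small $\delta>0$. By the maximum principle, the solutions for these costs converge uniformly to $U_R$ as $\delta\to0$. That assertion therefore needs further hypotheses.

Hypothesis (H) excludes some natural degenerate models, and we leave the following one open.

\begin{problem}
Let $P=Q=I$, let $D$ be the unit ball, and suppose that $A$ is not a multiple of $I$. Does $p_R$ converge as $R\to\infty$, and if so, to what limit?
\end{problem}

\section{Appendix}

\subsection{Proof of Theorem \ref{closed}}\label{app1}

The series in (\ref{series}) is Kummer's function $M(\nu/2,m/2,s)$ at $s=\lambda r^2/\sigma^2$. It is entire and solves $sM''+(m/2-s)M'=\nu M/2$, which is the radial form of (\ref{heq}). So $u_\alpha$ is a positive solution of (\ref{ueq}). Any radial solution with value $\alpha$ at $0$ satisfies
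\[
u(r)=\alpha+\sigma^{-4}\int_0^rt^{1-m}\int_0^ts^{m-1}V(s)u(s)\,ds\,dt .
\]
Gronwall's inequality gives uniqueness. The same formula shows that $G(0)=0$ and that $G>0$ for $r>0$. By (\ref{ueq}),
\begin{equation}\label{ric}
\sigma^2\Big(G'+\frac{m-1}{r}G\Big)+G^2=V .
\end{equation}
Dropping $G^2$, multiplying by $r^{m-1}$ and integrating, we get (\ref{small}).

Next let
\[
\mathcal TY=\sigma^2\Big(Y'+\frac{m-1}rY\Big)+2GY=\sigma^2r^{1-m}u_\alpha^{-2}\big(r^{m-1}u_\alpha^2Y\big)' .
\]
If $Y$ is smooth on $[0,\infty)$, $Y(0)\ge0$ and $\mathcal TY>0$ for $r>0$, then $Y>0$ for $r>0$. From (\ref{ric}) we compute
\[
\mathcal TG'=2\lambda^2r+\frac{\sigma^2(m-1)}{r^2}G>0,\qquad \mathcal T(3G-rG')=2\beta_0+4G^2>0 .
\]
Since $G'(0)\ge0$, it follows that $0<G'<3G/r$. The first inequality shows that $\ln u_\alpha$ is convex, and hence so is $u_\alpha$. Inserting both inequalities in (\ref{ric}) gives
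\[
G^2+\frac{(m-1)\sigma^2}{r}G<V<G^2+\frac{(m+2)\sigma^2}{r}G,
\]
which is (\ref{two}). \qed

\subsection{Proof of Theorem \ref{main}}\label{app2}

In part 1, $D$ is a ball centred at $0$, so $\bar z$ is constant on $\partial D_R$. The claim follows from the uniqueness in Lemma \ref{verif}.

From now on $m<N$. By Lemma \ref{verif}, estimates (\ref{est1}) and (\ref{est2}) are trivial for $R$ in a bounded range, so we take $R$ large. Let $y$ be the optimal inventory started at $x$, and let $L$ be its generator. Put
\[
q=p_R+\Lambda x,\qquad v=p_R-\Lambda x,\qquad \ell=|x|+\sqrt{\ln R}.
\]
Note that $|q|\le CR$ and $1\le\ell\le CR$. In Steps 1 and 2 we assume that $\ell\le c_0R$, where $c_0$ is a small constant.

\medskip\noindent\textbf{Step 1. The place and time of exit.}
The diagonal matrix $K(t)=\Lambda\coth(\Lambda(t+1))$ solves $K'=\Lambda^2-K^2$ and satisfies $\Lambda+ce^{-2\Lambda t}\le K(t)\le K(0)$ for $t\ge0$. For $t\le\tau$ let
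\[
W(t)=z_R(y(t))+y(t)\cdot K(t)y(t)-\int_0^t\tr(AK(s))\,ds .
\]
By It\^o's formula and (\ref{hjb}),
\[
dW=-|p_R(y)-Ky|^2dt-2\big(p_R(y)-Ky\big)\cdot\Sigma\,dw .
\]
So, with $\theta=1/(2\|A\|)$, the process $e^{\theta W(t\wedge\tau)}$ is a positive local supermartingale. Fatou's lemma and Lemma \ref{growth} give
\[
Ee^{\theta W(\tau)}\le e^{\theta W(0)}\le e^{\theta\kappa R^2+C\ell^2}.
\]
Let $n=1+\lambda_{\max}/\lambda$ and $T_1=n\ln R/\lambda_{\min}$, and put
\[
X=\big(y(\tau)\cdot\Lambda y(\tau)-\kappa R^2\big)+c\,|e^{-\Lambda\tau}y(\tau)|^2 .
\]
Both summands are nonnegative. On $\{\tau\le T_1\}$ we have $W(\tau)\ge\kappa R^2+X-C\ln R$. Since $\ell^2\ge\ln R$, Markov's inequality gives a constant $C_0$ such that
\begin{equation}\label{bad}
\mathbb P(\tau\le T_1,\ X>C_0\ell^2)\le R^{-n}.
\end{equation}

Let $\mathcal G=\{\tau\le T_1,\ X\le C_0\ell^2\}$. On $\mathcal G$, (H1) gives $\dist(y(\tau),R\Gamma)\le C\ell$. If $c_0$ is small, (H2) and the compactness of $\Gamma$ then give $|y^\parallel(\tau)|\ge cR$, and in case (c) also $y_1(\tau)>0$. The second summand of $X$ gives $e^{-\lambda\tau}|y^\parallel(\tau)|\le C\ell$. Thus there is $C_1\ge1$, which need not change when $c_0$ is decreased, such that
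\begin{equation}\label{good}
\dist(y(\tau),R\Gamma)\le C\ell\quad\text{and}\quad e^{-\lambda\tau}\le C_1\ell/R\qquad\text{on }\mathcal G .
\end{equation}
Define $T_0$ by $e^{-\lambda T_0}=2C_1\ell/R$. For small $c_0$ we have $1\le T_0\le T_1$. Since $\tau>T_0$ on $\mathcal G$, (\ref{bad}) implies that $\mathbb P(\tau\le T_0)\le R^{-n}$.

\medskip\noindent\textbf{Step 2. A representation of the feedback.}
We claim that, for every $i$,
\begin{equation}\label{rep}
q_i(x)=2\lambda_iE\big[e^{-\lambda_i\tau}y_i(\tau);\,\mathcal G\big]+O\big(\ell\,(\ell/R)^{\lambda_i/\lambda}\big).
\end{equation}
Let $\rho=\tau\wedge T_1$. The equality case of (\ref{zeta}) and Lemma \ref{growth} give
\begin{equation}\label{energy}
E\int_0^\rho|v(y)|^2dt=\zeta(x)-E\zeta(y(\rho))+\beta E\rho\le C\ell^2 .
\end{equation}
By (\ref{adj}), $e^{-\lambda_it}q_i(y(t))$ is a local martingale on $[0,\tau)$, bounded by $CR$. Extended by its limit at $\tau$, it is a bounded martingale. Since $q=v+2\Lambda x$, for $t\in[T_0-1,T_0]$ we obtain
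\[
q_i(x)=E\big[e^{-\lambda_it}v_i(y(t));\,\tau>t\big]+2\lambda_iE\big[e^{-\lambda_i(t\wedge\tau)}y_i(t\wedge\tau)\big]+O(R^{1-n}).
\]
The drift of $e^{-\lambda_is}y_i(s)$ is $e^{-\lambda_is}v_i(y(s))$. So the second expectation equals
\[
E\big[e^{-\lambda_i\rho}y_i(\rho)\big]-E\int_t^\infty\mathbf 1_{\{s<\rho\}}e^{-\lambda_is}v_i(y(s))\,ds .
\]
Now average over $t\in[T_0-1,T_0]$. By the Cauchy--Schwarz inequality and (\ref{energy}), both terms containing $v_i$ contribute $O(\ell e^{-\lambda_iT_0})$. Outside $\mathcal G$, either the event in (\ref{bad}) occurs or $e^{-\lambda_i\rho}\le R^{-n}$. Hence
\[
E\big[e^{-\lambda_i\rho}y_i(\rho)\big]=E\big[e^{-\lambda_i\tau}y_i(\tau);\,\mathcal G\big]+O(R^{1-n}).
\]
Since $R^{1-n}\le R^{-\lambda_i/\lambda}$, this proves (\ref{rep}).

For $i>m$ put $\gamma_i=\lambda_i/\lambda-1$ if $i$ is active, and $\gamma_i=\lambda_i/\lambda$ otherwise. We always have $|y_i(\tau)|\le CR$. If $i>m$ is not active, then $|y_i(\tau)|\le C\ell$ on $\mathcal G$. So (\ref{good}) and (\ref{rep}) give
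\begin{gather}
|q^\parallel(x)|\le C\ell,\qquad |q_i(x)|\le C\ell\,(\ell/R)^{\gamma_i}\quad(i>m),\label{first}\\
q_1(x)\ge-C\ell^2/R\quad\text{in case (c)}.\label{sign}
\end{gather}
When $\ell>c_0R$ these bounds follow from $|q|\le CR$. They therefore hold in all of $D_R$.

\medskip\noindent\textbf{Step 3. The remaining components.}
Let $\bar q=\bar p+\Lambda x$ and $1\le a\le\sqrt{\ln R}$. We show that the bounds
\begin{equation}\label{Ea}
|q(x)|\le C(|x|+a),\qquad |q^\perp(x)|\le C(|x|+a)^{1+\gamma}R^{-\gamma}\qquad\text{in }D_R
\end{equation}
imply, with a constant independent of $a$,
\begin{equation}\label{Fa}
|q(x)-\bar q(x)|\le C(|x|+a)^{3+\gamma}R^{-\gamma}\qquad\text{in }D_R .
\end{equation}

Put $g(t)=q_1(te_1)$ and $\bar g(t)=\bar q_1(te_1)$, where $t\ge0$ in cases (a), (b) and $t$ has either sign in case (c). Define
\[
\mathcal R[g]=\sigma^2\Big(g'+\frac{m-1}{t}g\Big)-2\lambda tg+g^2 .
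\]
By Theorem \ref{closed} and Lemma \ref{onesided}, $\mathcal R[\bar g]=\beta$ and $0\le\bar g\le C(1+|t|)$. Fix $k\ge2$ so large that
\begin{equation}\label{k}
\exp\big(\sigma^{-2}(\lambda(1-k^2)+k+1)\big)\le\tfrac12(k+1)^{-3-\gamma}.
\end{equation}

Given $x\in D_R$, let $d=|x|+a\ge1$ and $\varepsilon=d^{2+\gamma}R^{-\gamma}$. We must show that $|q(x)-\bar q(x)|\le Cd\varepsilon$. This is clear if $\varepsilon\ge\varepsilon_0$ for a constant $\varepsilon_0>0$. So assume that $\varepsilon<\varepsilon_0$, with $\varepsilon_0$ small. Then $d/R\le\varepsilon_0^{1/\gamma}$, and the ball $B_{(k+1)d}$ centred at $0$ lies in $D_R$. On this ball $|p_R|\le Cd$ and $|q^\perp|\le C\varepsilon/d$.

When a ball of radius $1/d$ is rescaled to unit size, equation (\ref{adj}) has bounded coefficients. The interior $W^{2,s}$ estimate \cite[Theorem 9.11]{GT} and Sobolev's embedding then bound $|\nabla q_i|$ at the centre by $Cd$ times the supremum of $|q_i|$ on that ball. Therefore
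\[
|\nabla q^\perp|\le C\varepsilon\qquad\text{on }\overline{B_{kd}} .
\]
Since $\nabla q$ is symmetric, this gives $|q^\parallel(x)-q^\parallel(x^\parallel,0)|\le Cd\varepsilon$. By uniqueness, $z_R$ is even in case (a) and radial in $x^\parallel$ in case (b). It is thus enough to prove $|g(t)-\bar g(t)|\le Cd\varepsilon$ for $|t|\le|x|$.

Evaluating (\ref{qeq}) at $te_1$, we find a constant $C_2$ such that
\[
|\mathcal R[g](t)-\beta|\le C_2\varepsilon\beta\qquad\text{for }0<|t|\le kd .
\]
We may assume that $C_2\varepsilon_0\le1$. The functions $g_\pm=(1\pm C_2\varepsilon)\bar g\ge0$ satisfy
\[
\mathcal R[g_\pm]=(1\pm C_2\varepsilon)\big(\beta\pm C_2\varepsilon\bar g^2\big),
\]
so $\mathcal R[g_-]\le\mathcal R[g]\le\mathcal R[g_+]$. Hence $\delta_\pm=\pm(g-g_\pm)$ satisfy
\begin{equation}\label{delta}
\sigma^2\Big(\delta_\pm'+\frac{m-1}{t}\delta_\pm\Big)+(g+g_\pm-2\lambda t)\,\delta_\pm\le0 .
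\end{equation}
In cases (a) and (b), symmetry gives $\delta_\pm(0)=0$. An integrating factor shows that $\delta_\pm\le0$ on $[0,d]$. So $|g-\bar g|\le C_2\varepsilon\bar g\le Cd\varepsilon$ there, as required.

In case (c), (\ref{sign}) gives $g\ge-C(d^2+\ln R)/R\ge-d$ on $[-kd,d]$, provided that $\varepsilon_0$ is small and $R$ is large. Hence, for $|t|\le d$,
\[
\int_{-kd}^t(2\lambda s-g-g_\pm)\,ds\le\big(\lambda(1-k^2)+k+1\big)d^2 .
\]
Integrating (\ref{delta}) from $-kd$, and using (\ref{k}) and $d\ge1$, we get
\begin{equation}\label{contr}
|g(t)-\bar g(t)|\le Cd\varepsilon+\tfrac12(k+1)^{-3-\gamma}\,|g(-kd)-\bar g(-kd)| .
\end{equation}
Let $S$ be the supremum of $R^\gamma(|t|+a)^{-3-\gamma}|g(t)-\bar g(t)|$ over all $t$ with $te_1\in D_R$. It is finite. Since $kd+a\le(k+1)d$, the last term of (\ref{contr}) is at most $\frac12Sd\varepsilon$. Apply (\ref{contr}) with $x=te_1$ when $\varepsilon<\varepsilon_0$, and the trivial bound otherwise. This gives $S\le C+S/2$, so $S\le 2C$. The proof of (\ref{Fa}) is complete.

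\medskip\noindent\textbf{Step 4. Removal of the logarithm.}
Let $a_0=\sqrt{\ln R}$. Since $\gamma\le\gamma_i$ and $\ell\le CR$, (\ref{first}) gives (\ref{Ea}) with $a=a_0$. This implies (\ref{Ea}) with $a=1$ at all points where $|x|\ge a_0$. It remains to treat the ball $B_{a_0}$, whose closure lies in $D_R$ for large $R$.

On this ball, (\ref{Fa}) with $a=a_0$ gives $|p_R-\bar p|\le C/a_0$. By (\ref{two}) and Lemma \ref{onesided}, $|\bar p^{\,\parallel}|^2\le\lambda^2|x^\parallel|^2+\beta$. Also $x^\perp\cdot\bar p^{\perp}\le0$. Therefore
\[
|q(x)|\le C(1+|x|),\qquad x\cdot p_R(x)\le\lambda|x|^2+C\qquad\text{in }B_{a_0}.
\]
Let $i>m$. If $\gamma_i>\gamma$, then (\ref{first}) already gives $|q_i|\le CR^{-\gamma}$ in $B_{a_0}$. If $\gamma_i=\gamma$, then $i$ is active by (\ref{gamma}), so $\lambda_i=(1+\gamma)\lambda$. For a large constant $b$, the function $\Psi=(b+|x|^2)^{(1+\gamma)/2}$ satisfies
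\[
L\Psi\le(1+\gamma)\frac{\lambda|x|^2+C}{b+|x|^2}\,\Psi\le\lambda_i\Psi\qquad\text{in }B_{a_0}.
\]
By (\ref{first}), $|q_i|\le CR^{-\gamma}\Psi$ on $\partial B_{a_0}$. The maximum principle for $L-\lambda_i$ and (\ref{adj}) extend this bound to $B_{a_0}$.

Thus (\ref{Ea}) holds with $a=1$, which proves (\ref{est2}). Step 3 with $a=1$ proves (\ref{est1}).

\medskip\noindent\textbf{Step 5. The lower bound.}
Assume (c) and $\Gamma=\{\xi\}$, and fix $x$. On $\mathcal G$ we have $y(\tau)=R\xi+O(\sqrt{\ln R})$. Put $\Theta=Re^{-\lambda\tau}\mathbf 1_{\mathcal G}$. By (\ref{good}) and (\ref{rep}), for every $j$,
\[
R^{\lambda_j/\lambda-1}q_j(x)=2\lambda_j\xi_j\,E\,\Theta^{\lambda_j/\lambda}+o(1)\qquad\text{as }R\to\infty .
\]
For $j=1$, this and (\ref{est1}) give $E\Theta\to\bar g(x_1)/(2\lambda\xi_1)$, which is positive by Lemma \ref{onesided}. An active index $i$ has $\lambda_i/\lambda>1$, so Jensen's inequality yields
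\[
\liminf_{R\to\infty}R^{\lambda_i/\lambda-1}|q_i(x)|\ge2\lambda_i|\xi_i|\Big(\frac{\bar g(x_1)}{2\lambda\xi_1}\Big)^{\lambda_i/\lambda}>0 .
\]
Here $q_i=p_{R,i}-\bar p_i$. If all $i>1$ are active, then $\gamma=\min_{i>1}\lambda_i/\lambda-1$ satisfies (\ref{gamma}), and the upper and lower bounds have the same order. \qed

\end{document}
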